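# Adaptive Learning Rates Leave Softmax Policy Gradient Exponentially Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2023) prove that softmax policy gradient with a constant learning rate can need exponentially many iterations, and leave open whether adaptive learning rates avoid this. We give a negative answer for Adam, RMSProp, normalized gradient ascent, and every scalar learning rate rule that takes bounded steps. For Adam, we construct deterministic two-action MDPs of polynomial size on which constant accuracy requires $e^{\Omega(H)}$ iterations, where $H$ is the effective horizon. The bound is uniform over the stability constant $\varepsilon\ge0$ and over learning rate sequences with a given upper bound. The proof carries the dual dynamics analysis of smoothed sign descent by Wang and Klabjan (2024) from regression to policy optimization. With three actions, we prove the same lower bound for every bounded, odd, monotone transformation of the gradient, even if it is chosen anew at each iteration. An upper bound for sign ascent shows that the exponent is optimal for these classes up to a logarithmic factor.

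## 1 Introduction

Softmax policy gradient (PG) solves a Markov decision process (MDP) by assigning a logit to each state-action pair and running gradient ascent on the expected return. With exact gradients it converges to an optimal policy (Agarwal et al., 2021) at rate $O(1/t)$ (Mei et al., 2020). The constant in this rate depends on the smallest probability that the algorithm ever gives to an optimal action.

Li et al. (2023) show that this probability can be extremely small. On a three-action MDP, PG with a small constant learning rate needs a number of iterations that is doubly exponential in the effective horizon $H=1/(1-\gamma)$. They note that their analysis "falls short of accommodating more adaptive learning rates, which might be a potential solution to accelerate vanilla PG methods."

There is good reason to expect adaptivity to help. Their example is slow because its gradients are tiny, and Adam and normalized PG divide by the size of the gradient. A lower bound for these methods faces several obstacles. Coordinate-wise learning rates destroy the conservation of the sum of the logits at a state, and momentum can destroy the monotonicity of the values. Adam also behaves like a sign method or like plain PG depending on its stability constant $\varepsilon$, which the user may tune to the instance.

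Our starting point is the analysis of smoothed sign descent on diagonal linear networks by Wang and Klabjan (2024). They follow a dual variable and split the trajectory at the time when a gradient coordinate falls to $\varepsilon$. Before this time, coordinates move at comparable speeds whatever their gradients. Afterwards, the magnitudes matter again. We find the same two stages for a suppressed action, and each stage has a weakness. In the first, undoing a mistake takes time proportional to the time spent making it. In the second, the dual variable accumulates the advantage weighted by visitation, so a mistake made under heavy traffic is undone slowly under light traffic. We build one MDP that exploits both weaknesses.

We prove the following results.

- Adam, with momentum and bias correction, needs $e^{\Omega(H)}$ iterations on a deterministic two-action MDP with $O(H^4)$ states. The MDP does not depend on any hyperparameter, and the bound is uniform in $\varepsilon\ge0$.
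- Every bounded, odd, monotone transformation of the gradient needs $e^{\Omega(H)}$ iterations on a three-action MDP with $O(H^2)$ states. This covers normalized PG and any line search with bounded step length.
- On the second MDP, smoothed sign ascent needs doubly exponential time for each fixed $\varepsilon>0$, while $\varepsilon=0$ takes only $e^{\Theta(H)}$ iterations.

Section 2 discusses earlier work. Section 3 states the results and explains the arguments, and Section 4 concludes. Complete proofs are in the appendices.

## 2 Related Work

The closest result is that of Li et al. (2023). For a constant learning rate $\eta<(1-\gamma)^2/5$ and $|\mathcal S|\gtrsim H^6$, they prove a lower bound of $\eta^{-1}|\mathcal S|^{2^{\Omega(H)}}$. We borrow their chain layout and their use of auxiliary states that raise visitation. Our three-action instance also adapts their device of a third action that jumps ahead with small probability, so that two suboptimal actions compete and push the optimal one further down. The two-action instance uses a different mechanism. Neither of our proofs needs small steps or a conservation law.

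Existing analyses of adaptive step sizes for softmax PG give upper bounds. Mei et al. (2021) prove linear convergence of normalized PG, and Liu et al. (2024) improve the parameter dependence with another step size rule. Both rates involve the smallest probability of an optimal action along the run. We show that normalized PG takes exponential time in the worst case, so no sharper analysis can make its guarantee polynomial.

Other work changes the update or the objective. Natural PG and log-barrier regularization have polynomial guarantees (Agarwal et al., 2021). Labbi et al. (2026) replace the softmax, and Mei and Osband (2026) modify the gradient to escape suboptimal corners faster. Very large steps make several policy optimization methods imitate policy iteration (Bhandari and Russo, 2021; Xiao, 2022). We use this last idea to show that our lower bounds need some restriction on the steps.

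The stability constant of Adam (Kingma and Ba, 2015) has been studied through implicit bias. Wang and Klabjan (2024) treat regression, and Fan and Szepesvári (2026) quantify the change between sign-like and gradient-like behavior in classification. From Wang and Klabjan we take the stage decomposition of the dual dynamics and the comparison of coordinate speeds through the order of their gradients. We use these tools to bound running time.

## 3 Dual Dynamics of Adaptive Policy Gradient

### 3.1 Background

Consider a finite MDP with state space $\mathcal S$, rewards in $[-1,1]$ and discount factor $\gamma=1-1/H$. Action sets may depend on the state. The softmax policy is $\pi(a|s)\propto e^{\theta(s,a)}$. We write $V$ and $Q$ for its value functions and $V^*$ for the optimal value. The objective is $J(\theta)=|\mathcal S|^{-1}\sum_sV(s)$, with supremum $J^*$.

Let $d(s)$ be the expected discounted number of visits to $s$ from a uniform initial state. It equals $1/|\mathcal S|$ plus $\gamma$ times the flow into $s$. The gradient of $J$ is (Agarwal et al., 2021)

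$$g(s,a)=d(s)\,\pi(a|s)\,\big(Q(s,a)-V(s)\big).\tag{1}$$

In particular, $\sum_ag(s,a)=0$. All algorithms start at $\theta_0=0$ and use exact gradients.

### 3.2 Problem Setup

Adam sets $m_{-1}=v_{-1}=0$ and updates each coordinate by

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \theta_{t+1}=\theta_t+\eta_t\frac{\hat m_t}{\sqrt{\hat v_t}+\varepsilon}.$$

Here $\hat m_t=m_t/(1-\beta_1^{t+1})$, $\hat v_t=v_t/(1-\beta_2^{t+1})$ and $0/0=0$.

**Assumption 3.1.** The parameters $\beta_1,\beta_2\in[0,1)$ satisfy $\beta_1^2<\beta_2$ or $\beta_1=\beta_2=0$. The stability constant satisfies $\varepsilon\ge0$, and $0\le\eta_t\le\bar\eta$ for all $t$.

Taking $\beta_1=0$ gives RMSProp with bias correction. Taking $\beta_1=\beta_2=0$ gives smoothed sign ascent, which is sign ascent when $\varepsilon=0$. Our second class of algorithms has no momentum but allows a much freer dependence on the gradient.

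**Definition 3.2 (Monotone rule).** A monotone rule with step bound $B$ is an iteration

$$\theta_{t+1}(s,a)=\theta_t(s,a)+\phi_t\big(g_t(s,a)\big),$$

where each $\phi_t:\mathbb R\to[-B,B]$ is odd and nondecreasing.

After truncating $\phi_t$, this includes $\theta_{t+1}=\theta_t+\eta_tg_t$ for any $\eta_t\ge0$ with $\|\theta_{t+1}-\theta_t\|_\infty\le B$. Normalized PG is an example. It also includes clipping, and smoothed sign ascent with a varying $\varepsilon_t$. In both classes, $\eta_t$ and $\phi_t$ may be chosen with full knowledge of the MDP and the run.

We address two questions.

1. Can Adam reach constant accuracy in polynomial time if $\varepsilon$ and the learning rates are tuned?
2. Can any monotone rule do so?

### 3.3 Main Results

The answer to both questions is no. We first study Adam at a single state, and then connect many such states.

#### 3.3.1 Two Stages

Consider a state with two actions, one of which is called *go*. Let $x$ be the logit of go minus the other logit, and let $D$ be the corresponding difference of $Q$-values. Put $y=e^{-x}$, so that $\pi(\mathrm{go})=1/(1+y)$. For a scale $G>0$, define the *signal* $w=dD/G$. By (1), the two gradient coordinates are $\pm G\bar g$, where

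$$\bar g=w\,\frac{y}{(1+y)^2}.$$

From now on, $m_t$ and $v_t$ denote the moments of $\bar g$. Adam moves the two logits by opposite amounts, so

$$x_{t+1}-x_t=\lambda_t\frac{\hat m_t}{P_t},\qquad P_t=(1-\xi)\sqrt{\hat v_t}+\xi,\tag{2}$$

where $\xi=\varepsilon/(G+\varepsilon)$ and $\lambda_t=2\eta_tG/(G+\varepsilon)\le\bar\lambda:=2\bar\eta$. We measure time by the *clock* $\tau_t=\sum_{j<t}\lambda_j$.

The choice of $y$ comes from a mirror map. Without moving averages and in continuous time, the potential $\Phi(x)=x^2+2\cosh x$ turns (2) into $\frac{d}{d\tau}\Phi'(x)=w/P$. When go is unlikely, the leading term of $\Phi'(x)$ is $-y$. We therefore use $y$ as the dual variable. The next two propositions bound its motion under the discrete algorithm.

**Proposition 3.3 (Suppression).** There is $\kappa\in(0,1)$, depending only on $\beta_2$ and $\bar\eta$, with the following property. Suppose that $\omega>0$, that $-240\omega\le w_t\le-\omega$ for all $t<T$, and that $\tau_T\ge4\bar\lambda$. Then

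$$y_T\ge\min\Big\{\tfrac12e^{\kappa\tau_T},\ \frac{\omega\tau_T}{32\xi}\Big\},$$

where the second term is $+\infty$ if $\xi=0$.

The first term comes from the sign stage, in which the logit falls linearly. The second comes from the convergence stage, in which $\xi$ dominates the denominator and the dual variable grows linearly.

**Proposition 3.4 (Recovery).** Let $\alpha_{t,j}=(1-\beta_1)\beta_1^{t-j}/(1-\beta_1^{t+1})$ and $w^+=\max\{w,0\}$. If $\xi>0$, then for every $t$,

$$y_t-y_{t+1}\le\frac{\lambda_t}{\xi}\sum_{j\le t}\alpha_{t,j}\,w_j^+.$$

Thus, even with momentum, the dual variable can only be brought back by accumulated positive signal. Both propositions are proved in Appendix A.

#### 3.3.2 Lower Bound for Adam

Fix an integer $n\ge20$, and put $H=100n$ and $c_h=(h+100)^{-2}$. Then $\sum_{h\ge1}c_h\le0.01$ and $c_{h-1}\le1.1c_h$. Rewards that are not specified are zero.

Both of our instances contain an absorbing sink and a *start chain* $z_1,\dots,z_n$. The action *stop* always leads to the sink. Each $z_i$ has actions stop and go. Go leads from $z_i$ to $z_{i-1}$ for $i\ge2$, and from $z_1$ to the sink with reward $1$. We write $s_0=z_n$. A *feeder* of a state $s$ is a state whose only action leads to $s$.

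The MDP $\mathcal M_n$ has levels $h=1,\dots,n$. Each level consists of a *gate* $s_h$, a *hub* $f_h$, and $M=n^3$ feeders of the hub.

| State | Go | Other action |
|---|---|---|
| gate $s_h$ | to $f_h$, reward $-c_h$ | stop |
| hub $f_h$ | to $s_{h-1}$, reward $-3c_h$ | back to $s_h$ |

This MDP is deterministic and has $n^4+3n+1$ states.

**Theorem 3.5.** There are constants $c>0$ and $n_0$, depending only on $\beta_1,\beta_2,\bar\eta$, such that the following holds for $n\ge n_0$. Under Assumption 3.1, for every $\varepsilon\ge0$ and every learning rate sequence, Adam on $\mathcal M_n$ satisfies

$$J^*-J(\theta_t)>\tfrac13\qquad\text{for all }t<e^{cH}.$$

We outline the argument and give the details in Appendix B. Until level $h-1$ has learned to go, going looks bad at level $h$. The hub sends its traffic to the gate, so the gate receives a strong negative signal. Later, going becomes attractive at the gate only after the hub has begun to go. The hub then soon withdraws almost all of its traffic, and the gate must recover on a weak positive signal.

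Suppose that level $h-1$ took clock time $\tau$. If the gate was in the sign stage, its logit has fallen by $\Omega(\tau)$, and bounded speed forces a further $\Omega(\tau)$. If it was in the convergence stage, Proposition 3.4 forces a further $\tau$. In both cases, each level multiplies the clock by a constant factor.

**Extension to plain PG.** The proof also permits $\xi=1$ and $\lambda_t=2\eta_tG$ in (2), which is the update $\theta_{t+1}=\theta_t+\eta_t\hat m_t$. Hence two actions already force exponential time for PG with bounded learning rates, with or without momentum.

#### 3.3.3 Lower Bound for Monotone Rules

A monotone rule can raise its learning rate without limit as the gradients vanish. To defeat it, we force the logits to travel an exponentially long distance.

Let $B\ge1$. The MDP $\mathcal M'_{n,B}$ consists of the sink, the start chain, and states $s_1,\dots,s_{6n}$ with $n$ feeders each. Every such $s_i$ has the action stop, and an action go that leads to $s_{i-1}$ with reward $-2c_i$. When $6$ divides $i$, there is a third action, *peek*. It leads to $s_{i-5}$ with probability $\rho_i=c_ie^{-4B}/240$ and to the sink otherwise. There are $6n^2+7n+1$ states.

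Put $G=10n/|\mathcal S|$ and define the *reference gap*

$$F_0=0,\qquad F_{t+1}=F_t+2\phi_t\big(Ge^{-F_t}\big).\tag{3}$$

Up to an additive error, this is the logit gap that the rule produces at a two-action state with a constant signal.

**Theorem 3.6.** There is an absolute constant $C$ such that the following holds for $n\ge e^{CB}$. Let $X=1.01^{\lfloor n/2\rfloor}$. Every monotone rule with step bound $B$ on $\mathcal M'_{n,B}$ satisfies $J^*-J(\theta_t)>1/3$ whenever $F_t<2BX$. In particular, this holds for all $t<X=e^{\Omega(H)}$.

The proof is in Appendix C. Since a larger gradient gives a larger step, every suppressed go action lies about $F_t$ below stop. At a three-action state, stop and peek are nearly tied at first, and peek keeps a nonnegative logit. Once $s_{i-5}$ has learned to go, peek overtakes stop and leaves go at least $1.04$ times the reference gap behind. Any step that repairs so large a deficit increases the reference gap at least as much. Hence every six states multiply the reference gap by $1.01$.

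**Corollary 3.7.** In the setting of Theorem 3.6, smoothed sign ascent with $\eta_t\le B$ and $\varepsilon_t\ge\varepsilon>0$ needs at least $\varepsilon e^X$ iterations to reach $J^*-J(\theta_t)\le1/3$. Plain PG with $\eta_t\le B$ needs at least $e^X$.

The second statement gives the doubly exponential dependence on $H$ found by Li et al. (2023), now for varying learning rates and with $O(H^2)$ states.

**Sharpness.** Sign ascent belongs to both of our classes. The following bound, proved in Appendix D, therefore limits how far the theorems can be improved.

**Proposition 3.8.** Consider any MDP with at most $A\ge2$ actions per state, and let $\zeta\in(0,1)$. Put

$$W=\max\{1,\|V^*-V_0\|_\infty\},\qquad k=\lceil H\log(2W/\zeta)\rceil,\qquad\Lambda=\log(4AH^2/\zeta).$$

Sign ascent satisfies $\|V^*-V_t\|_\infty\le\zeta$

- for $t\ge A^k(1+\Lambda/(2\eta))$, if $\eta_t=\eta>0$;
- for $t\ge(A-1)k$, if $\eta_t=3^t\Lambda$.

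Always $W\le2H$. So for fixed $A$, $\eta$ and $\zeta$, sign ascent takes $e^{O(H\log H)}$ iterations on every MDP. On $\mathcal M'_{n,B}$ we have $W\le2$, and it takes $e^{\Theta(H)}$ iterations. The second part shows that the bound on the steps cannot be dropped from either theorem.

## 4 Conclusion

We have answered the question of Li et al. (2023) for Adam and for all monotone rules with bounded steps: these methods need exponential time in the worst case. The dual dynamics explain why tuning $\varepsilon$ does not help. The stability constant decides which stage a suppressed action is in, and recovery is slow in both stages.

The bounds are asymptotic. The constants are not optimized, and the thresholds on $n$ are very large. Theorem 3.5 fixes $\beta_1$, $\beta_2$ and $\bar\eta$ as $H$ grows, and Theorem 3.6 allows $B$ to grow only logarithmically. We make no claim about AdaGrad, regularized objectives or sampled gradients.

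## References

A. Agarwal, S. M. Kakade, J. D. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

J. Bhandari and D. Russo. On the linear convergence of policy gradient methods for finite MDPs. *AISTATS*, 2021.

C. Fan and C. Szepesvári. On the two faces of Adam in separable linear classification. arXiv:2609.33904, 2026.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

S. Labbi, D. Tiapkin, P. Mangold and E. Moulines. Beyond softmax and entropy: Convergence rates of policy gradients with f-SoftArgmax parameterization and coupled regularization. arXiv:2601.12604, 2026.

G. Li, Y. Wei, Y. Chi and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023. arXiv:2102.11270.

J. Liu, W. Li and K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

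J. Mei, Y. Gao, B. Dai, C. Szepesvári and D. Schuurmans. Leveraging non-uniformity in first-order non-convex optimization. *ICML*, 2021.

J. Mei and I. Osband. Delightful gradients accelerate corner escape. arXiv:2605.11908, 2026.

J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

S. Wang and D. Klabjan. A mirror descent perspective of smoothed sign descent. arXiv:2410.14158, 2024.

L. Xiao. On the convergence rates of policy gradient methods. *JMLR*, 2022.

## A Proof of Results in Section 3.3.1

We first record the standard bound on an Adam step. The weight of $\bar g_{t-j}$ in $\hat m_t$ is at most $\beta_1^j$, and the weight of $\bar g_{t-j}^2$ in $\hat v_t$ is at least $(1-\beta_2)\beta_2^j$. Cauchy–Schwarz gives $|\hat m_t|\le K\sqrt{\hat v_t}$, where

$$K=\big((1-\beta_2)(1-\beta_1^2/\beta_2)\big)^{-1/2}\ge1.$$

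We take $K=1$ if $\beta_1=\beta_2=0$. We always have $\xi\le P_t\le\sqrt{\hat v_t}+\xi$. If $|w_j|\le1$ for all $j\le t$, then $\hat v_t\le1$, and therefore

$$\sqrt{\hat v_t}\le P_t\le1,\qquad|x_{t+1}-x_t|\le K\lambda_t.\tag{4}$$

### A.1 Proof of Proposition 3.3

All gradients before time $T$ are negative, so $1=y_0\le\dots\le y_T$. For $t<T$ it follows that

$$\frac{\omega}{4y_t}\le-\bar g_t\le\frac{240\omega}{y_t}.$$

Since $\hat m_t$ is a convex combination of $\bar g_0,\dots,\bar g_t$, we get $-\hat m_t\ge\omega/(4y_t)$.

Let $R_t^2$ be the bias-corrected $\beta_2$-average of $y_0^{-2},\dots,y_t^{-2}$. Then $R_0=1$, and $R_t^2$ is a convex combination of $R_{t-1}^2$ and $y_t^{-2}$ with weight at most $\beta_2$ on the former. On $[0,T]$, the sequence $R_t$ is therefore nonincreasing and satisfies

$$R_t\ge1/y_t,\qquad R_t^2\le y_k^{-2}+\beta_2^{t-k}R_k^2\quad(k\le t).\tag{5}$$

For $t<T$ we have $\sqrt{\hat v_t}\le240\omega R_t$, so

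$$y_{t+1}-y_t\ge y_t|x_{t+1}-x_t|\ge\frac{\lambda_t\omega}{4(240\omega R_t+\xi)}.\tag{6}$$

Define the sign stage as the set of $t\le T$ with $240\omega R_t>\xi$. It is an initial interval. Put $L=\lceil2/(1-\beta_2)\rceil$ and $b=7680+\bar\lambda(L+1)$.

Suppose that $k<t$ lie in the sign stage and $\tau_t-\tau_k\ge b$. We claim that $R_t\le R_k/2$. Let $k'$ be the first index with $\tau_{k'}-\tau_k\ge7680$. Then $t-k'\ge L$. By (6), each step $j\in[k,k')$ increases $y$ by at least $\lambda_j/(1920R_k)$, so $y_{k'}\ge4/R_k$. Now (5) gives

$$R_t^2\le\big(\tfrac1{16}+e^{-2}\big)R_k^2\le\tfrac14R_k^2.$$

Cutting time into consecutive pieces of clock length between $b$ and $2b$, we obtain $y_t\ge1/R_t\ge\frac12\,2^{\tau_t/(2b)}$ throughout the sign stage.

Let $t'$ be the first index with $\tau_{t'}\ge\tau_T/2$. If $t'$ is in the sign stage, then $y_T\ge\frac12e^{\kappa\tau_T}$ with $\kappa=(\log2)/(4b)$. Otherwise, (6) gives $y_{t+1}-y_t\ge\lambda_t\omega/(8\xi)$ for $t'\le t<T$. Since $\tau_T-\tau_{t'}\ge\tau_T/2-\bar\lambda\ge\tau_T/4$, we get $y_T\ge\omega\tau_T/(32\xi)$. ∎

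### A.2 Proof of Proposition 3.4

If $m_t\le0$, the left side is nonpositive. Otherwise, let $k\in[-1,t)$ be the last index with $m_k\le0$. Then $y_{k+1}\ge\dots\ge y_t$. For $k<j\le t$ this gives $\bar g_j\le w_j^+/y_j\le w_j^+/y_t$. Unrolling the momentum back to $k$ yields

$$y_t\hat m_t\le\sum_{j\le t}\alpha_{t,j}w_j^+.$$

The result follows from $y_t-y_{t+1}\le y_t(x_{t+1}-x_t)$ and $P_t\ge\xi$. ∎

## B Proof of Results in Section 3.3.2

**Notation.** We take $G=8M/|\mathcal S|\le1$. Let $p_h$ and $q_h$ be the probabilities of go at $s_h$ and $f_h$. Put

$$U_h=V(s_h),\qquad o_h=Q(f_h,\mathrm{go})=\gamma U_{h-1}-3c_h,\qquad N_h=1-\gamma^2p_h(1-q_h).$$

All values are at most $1$. The Bellman equations $U_h=p_h(\gamma V(f_h)-c_h)$ and $V(f_h)=q_ho_h+(1-q_h)\gamma U_h$ give

$$D(s_h)=\frac{\gamma q_ho_h-c_h}{N_h},\qquad D(f_h)=\frac{o_h(1-\gamma^2p_h)+\gamma p_hc_h}{N_h},\qquad U_h=p_hD(s_h).\tag{7}$$

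Since $\max\{q_h,1-\gamma^2p_h\}\le N_h\le1$, we have

$$D(f_h)\ge\min\{o_h,0\}.\tag{8}$$

Put $\nu_h=(1-\beta_1)c_h/4000$. With $\min\emptyset=\infty$, define

$$T_0=\min\{t:U_0(t)>c_1\},\qquad T_h=\min\{t\ge T_{h-1}:p_h(t)>\nu_h\}.$$

**Lemma B.1.** If $V(s_0)>c_1$, then some state of the start chain has $x\ge\log(n/20)$.

*Proof.* Let $p$ be the largest probability of go in the start chain. Then $e^{-n(1-p)}\ge p^n>c_1>e^{-10}$. Hence $p/(1-p)>n/10-1\ge n/20$. ∎

**Lemma B.2.** For $h\ge0$ and $t<T_h$, we have $U_h\le c_{h+1}$. For $h\ge1$ and $t<T_{h-1}$, we have

$$D(s_h)\le-c_h,\qquad D(f_h)\le-c_h/2,\qquad V(f_h)\le0.$$

In particular, $p_h$ and $q_h$ are nonincreasing up to time $T_{h-1}$, and $p_h\le1/2$ before $T_h$.

*Proof.* The case $h=0$ is the definition of $T_0$. Assume the first claim for $h-1$, and let $t<T_{h-1}$. Then $o_h\le-2c_h$, so (7) gives $D(s_h)\le-c_h$. This holds at all earlier times too, so $p_h\le1/2$. Then (7) gives $D(f_h)\le-c_h/2$ and $U_h\le0$, and hence $V(f_h)\le0$. For $T_{h-1}\le t<T_h$, we have $U_h\le p_h\le\nu_h\le c_{h+1}$. ∎

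**Lemma B.3.** For $t<T_h$ and $j\ge\max\{h,1\}$, both $d(f_j)$ and $d(s_j)$ are at most $G$. For $t<T_0$, also $d(z_i)\le G$. At all times $d(f_j)\ge G/9$, and $d(s_j)\ge G/20$ if $q_j\le1/2$.

*Proof.* Measure $d$ in units of $1/|\mathcal S|$, so that $G$ equals $8M$ units. The flow equations give

$$d(s_j)\le1+(1-q_j)d(f_j)+q_{j+1}d(f_{j+1}),\qquad d(f_j)\le1+M+p_jd(s_j),\tag{9}$$

where terms of level $n+1$ are absent. By Lemma B.2, $p_j,q_{j+1}\le1/2$ for the indices in question. The largest of these $d(f_j)$, denoted $Z$, thus satisfies $Z\le M+\frac32+\frac34Z$. Hence $Z\le5M$ and $d(s_j)\le1+\frac32Z\le8M$. Before $T_0$, we have $d(z_i)\le n+Z/2\le8M$.

The lower bounds follow from $d(f_j)\ge\gamma M$ and $d(s_j)\ge\gamma(1-q_j)d(f_j)$. ∎

**Lemma B.4.** Let $h\ge1$, and suppose that $U_j>0$ from time $T_j$ on, for every $j<h$. Then for all $j\ge h$, the signals at $s_j$ and $f_j$ lie in $[-1,1]$ before $T_h$, and in $[-12c_j,-c_j/20]$ before $T_{h-1}$.

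*Proof.* Fix $t<T_h$. By the hypothesis and Lemma B.2, each level $j\ge1$ has $U_j>0$ or $p_j\le1/2$. We show that $U_j\ge-6c_j$ by induction on $j$, starting from $U_0>0$.

The bound for $j-1$ gives $o_j\ge-10c_j$. If $p_j\le1/2$, then $N_j\ge\max\{q_j,1/2\}$. So (7) gives $D(s_j)\ge-12c_j$ and $U_j\ge-6c_j$, which completes the induction.

For $j\ge h$ we have $p_j\le1/2$. Thus $-12c_j\le D(s_j)\le1$, and (7) and (8) give

$$-10c_j\le D(f_j)\le\max\{o_j,0\}+c_j\le1.$$

Combining these bounds with Lemmas B.2 and B.3 proves the claim. ∎

**Lemma B.5.** Put $\delta=\kappa/(2K)$ and $\tau_*=K^{-1}\log(n/20)$. If $n$ is large enough in terms of $\beta_1,\beta_2,\bar\eta$, then for each $0\le h\le n/2$ with $T_h<\infty$:

(a) $U_h$ is positive and nondecreasing from time $T_h$ on;

(b) $\tau_{T_h}\ge(1+\delta)^h\tau_*$.

*Proof.* In the start chain $D>0$ at all times, which gives (a) for $h=0$. Lemmas B.1 and B.3 and the speed bound (4) give (b).

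Let $h\ge1$ and assume both claims for smaller indices. Write $T=T_{h-1}$ and $\tau=\tau_T$. Constants $C_i$ below depend only on $\beta_1,\beta_2,\bar\eta$.

We have $\tau\ge(1+\delta)^{h-1}\tau_*$, where $\tau_*\to\infty$ with $n$, and $1/c_h$ is a polynomial in $h$. So for any prescribed $C_0$, taking $n$ large ensures, simultaneously for all $h\le n/2$, that

$$\tau\ge C_0c_h^{-4},\qquad\frac1{8M}\le\nu_h.\tag{10}$$

We use (10) in finitely many inequalities and take $C_0$ large enough for all of them. The constants $C_1$ and $C_2$ below do not depend on $C_0$.

**Step 1. Go is suppressed at time $T$.**

By Lemma B.4, Proposition 3.3 applies to $s_h$ and $f_h$ with $\omega=c_h/20$, and to $f_{h+1}$ with $\omega=c_{h+1}/20$. Since $\xi\le1$, (10) shows that each of these states has $y_T\ge1/\nu_h$. Thus

$$p_h(T),\ q_h(T),\ q_{h+1}(T)\le\nu_h.$$

Consequently $T_h>T$. Lemma B.2 gives $q_{h+1}\le\nu_h$ on $[T,T_h]$.

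**Step 2. Once the gate has a positive signal, it keeps one.**

The probability $p_h$ increases at step $T_h-1$, so the gate has positive momentum at that step. Let $t_1$ be the first time at which $D(s_h)>0$. Then $T\le t_1<T_h$.

At time $t_1$, (7) gives $q_ho_h>c_h$, so both factors exceed $c_h$. By (a) for $h-1$, the quantity $o_h$ is nondecreasing from time $T$ on. Hence $D(f_h)>0$ for all $t\ge t_1$.

We next show that the momentum of the hub is positive at $t_1$. In the following computation, $m$, $w$ and $\bar g$ refer to the hub. Since $q_h(t_1)>c_h>q_h(T)$, there is a last index $k<t_1$ with $m_k>0$.

Some $j_0\le k$ then has $D(f_h)>0$, and $j_0\ge T$ by Lemma B.2. At that time $p_h\le\nu_h$, so (7) gives $o_h(j_0)\ge-2\nu_hc_h$. By monotonicity of $o_h$, (8) and Lemma B.3, we get $w_j\ge-2\nu_hc_h$ for $j_0\le j\le t_1$.

Put $r=1-q_h(t_1)$. For $k<j\le t_1$, the choice of $k$ implies $1-q_h(j)\le r$, and thus $\bar g_j\ge-2\nu_hc_hr$. Moreover, whenever $p_h\le1/2$ and $q_ho_h>c_h$, Lemma B.3 and (7) give

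$$\bar g\ge\frac19\cdot\frac{o_h}2\,q_h(1-q_h)\ge\frac{c_h(1-q_h)}{18}.\tag{11}$$

Unrolling the momentum back to $k$, we find

$$m_{t_1}\ge c_hr\Big(\frac{1-\beta_1}{18}-2\nu_h\Big)>0.$$

The hub therefore has positive momentum for all $t\ge t_1$. So $q_h$ is nondecreasing from $t_1$ on, and $D(s_h)$ stays positive. The gate has positive momentum at $T_h-1\ge t_1$, and hence at all later times.

On the region $\gamma qo>c_h$, the function

$$\frac{p(\gamma qo-c_h)}{1-\gamma^2p(1-q)}$$

is positive and increasing in $p$ and $o$. It is also increasing in $q$, because its $q$-derivative has the sign of $o(1-\gamma^2p)+\gamma pc_h$. This proves (a).

**Step 3. The hub withdraws its traffic quickly.**

Let $t_2$ be the first $t\ge t_1$ at which $1-q_h\le\nu_h$ or $t=T_h$. For $t_1<t<t_2$, positivity of the previous momentum and (11) give $\hat m_t\ge(1-\beta_1)c_h\nu_h/18$ at the hub. By (4), $P_t\le1$.

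On $[t_1,t_2)$, the variable $x$ of the hub stays in $[\log c_h,\log(1/\nu_h)]$. This interval has length at most $2/\nu_h$. Summing (2) over $t_1<t<t_2-1$, and allowing $\bar\lambda$ for each of the two end steps, gives

$$\tau_{t_2}-\tau_{t_1}\le2\bar\lambda+\frac{36}{(1-\beta_1)c_h\nu_h^2}\le C_1c_h^{-3}.\tag{12}$$

For $t_2\le t<T_h$, (9), (10) and Step 1 give $d(s_h)/G\le3\nu_h$. Thus the positive part of the gate's signal is zero before $t_1$, at most $1$ on $[t_1,t_2)$, and at most $3\nu_h$ on $[t_2,T_h)$.

**Step 4. The gate recovers slowly.**

Now let $y$ refer to the gate, so that $y_{T_h}<1/\nu_h$. Proposition 3.3 leaves two cases.

Suppose first that $y_T\ge\frac12e^{\kappa\tau}$. By (4) and (10),

$$K(\tau_{T_h}-\tau)\ge\kappa\tau-\log(2/\nu_h)\ge\kappa\tau/2.$$

Hence $\tau_{T_h}\ge(1+\delta)\tau$.

Otherwise, $\xi>0$ and $\xi y_T\ge c_h\tau/640$. We sum Proposition 3.4 over $T\le t<T_h$. For $t\ge t_2$, the weights satisfy $\sum_{j<t_2}\alpha_{t,j}\le\beta_1^{t-t_2+1}$. Step 3 therefore gives

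$$\frac{c_h\tau}{640}-\frac1{\nu_h}\le\xi(y_T-y_{T_h})\le(\tau_{t_2}-\tau_{t_1})+\frac{\bar\lambda}{1-\beta_1}+3\nu_h(\tau_{T_h}-\tau).$$

By (12) and (10),

$$3\nu_h(\tau_{T_h}-\tau)\ge\frac{c_h\tau}{640}-C_2c_h^{-3}\ge\frac{c_h\tau}{1280}.$$

Since $3\nu_h\le c_h/1280$, we get $\tau_{T_h}\ge2\tau\ge(1+\delta)\tau$. This proves (b). ∎

### B.1 Proof of Theorem 3.5

Let $h=\lfloor n/2\rfloor$. Either $T_h=\infty$, or Lemma B.5 gives $T_h\ge\tau_{T_h}/\bar\lambda\ge(1+\delta)^h$ for large $n$. In both cases, $T_h\ge e^{cH}$ for a suitable $c>0$.

Before $T_h$, Lemma B.2 shows that every feeder of a level $j>h$ has $V\le0$. Always going gives such a state a value of at least $\gamma^{3n}-0.04\ge0.9$. These feeders form at least a fraction $0.4$ of all states. Hence $J^*-J(\theta_t)\ge0.36$ for $t<T_h$. ∎

## C Proof of Results in Section 3.3.3

**Notation.** Write $\bar g=g/G$ and $\psi_t(r)=\phi_t(Gr)$. Let $T_i$ now be the first time at which $V(s_i)>c_{i+1}$. All $Q$-values of $\mathcal M'_{n,B}$ lie in $[-0.02,1]$.

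**Lemma C.1.** Under a monotone rule on any MDP, $V_t$ and $Q_t$ are nondecreasing in $t$.

*Proof.* The sum $\sum_a\pi_{t+1}(a|s)(Q_t(s,a)-V_t(s))$ is a positive multiple of

$$\sum_a\pi_t(a|s)\big(e^{\phi_t(g_t(s,a))}-1\big)\big(Q_t(s,a)-V_t(s)\big).$$

Every term is nonnegative by (1). So the Bellman operator of $\pi_{t+1}$ maps $V_t$ to a vector at least $V_t$. Iterating this operator gives $V_{t+1}\ge V_t$, and hence $Q_{t+1}\ge Q_t$. ∎

**Lemma C.2 (Comparison).** Let $\ell_0,\dots,\ell_T$ be real numbers.

(i) If $\ell_0=0$ and $\ell_{t+1}-\ell_t\le2\psi_t(e^{-\ell_t})$ for $t<T$, then $\ell_t\le F_t+2B$ for $t\le T$.

(ii) If $\ell_0\ge0$ and $\ell_{t+1}-\ell_t\ge2\psi_t(e^{-\ell_t})$ for $t<T$, then $\ell_t\ge F_t-2B$ for $t\le T$.

*Proof.* Both parts follow by induction. In (i), if $\ell_t\ge F_t$, then $\ell-F$ does not increase at step $t$. Otherwise $\ell_{t+1}\le F_t+2B\le F_{t+1}+2B$. In (ii), if $\ell_t\le F_t$, then $\ell-F$ does not decrease. Otherwise $\ell_{t+1}\ge F_t\ge F_{t+1}-2B$. ∎

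**Lemma C.3.** The following hold for $i\ge1$.

(a) Before $T_{i-1}$, we have $Q(s_i,\mathrm{go})\le-c_i$, and go is worse than each other action at $s_i$ by at least $c_i/2$. Moreover, $T_{i-1}\le T_i$.

(b) Always $d(s_i)\ge G/10$. Before $T_i$, we have $d(s_i)\le G/2$, and hence $|\bar g(s_i,a)|\le\pi(a|s_i)(1-\pi(a|s_i))$. These upper bounds also hold in the start chain before $T_0$.

(c) At time $T_i$, no logit at $s_i$ exceeds that of go by more than $\log(2/c_{i+1})$.

*Proof.* Before $T_{i-1}$ we have $V(s_{i-1})\le c_i$, so $Q(s_i,\mathrm{go})\le-c_i$. The other actions have $|Q|\le\rho_i\le c_{i+1}/2$. Thus $V(s_i)\le c_{i+1}$, which proves (a).

During this period, the logit of go is nonincreasing. The remaining gradients at $s_i$ have a nonnegative sum. There are at most two of them and $\phi_t$ is odd and monotone, so the sum of their logits is nondecreasing. Hence $\pi(\mathrm{go}|s_i)\le1/2$.

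For $t<T_i$ and $j\ge i$, the flow equations in units of $1/|\mathcal S|$ now give

$$d(s_j)\le1+n+\tfrac12d(s_{j+1})+\tfrac14d(s_{j+5}),$$

where terms beyond $s_{6n}$ are absent. The maximum over $j\ge i$ is thus at most $4(n+1)\le5n$. Before $T_0$, each state of the start chain has $d\le n+5n/2$. Also $d(s_i)\ge1+\gamma n\ge n$. Since $G$ equals $10n$ units and $Q$-values differ by at most $2$, this proves (b).

At time $T_i$ we have $c_{i+1}<V(s_i)\le\pi(\mathrm{go}|s_i)+c_{i+1}/2$, which proves (c). ∎

**Lemma C.4.** Let $s_j$, with $j\ge1$, have two actions, and put $\ell=\theta(s_j,\mathrm{stop})-\theta(s_j,\mathrm{go})$. Then

$$\ell_t\ge F_t-2B-\log(40/c_j)\quad(t\le T_{j-1}),\qquad V_t(s_j)\ge-40e^{2B-F_t}\quad(t\ge0).$$

*Proof.* Write $Q=Q(s_j,\mathrm{go})$. The times with $Q<0$ form an initial interval. On it, $|Q|$ is nonincreasing, $\ell\ge0$, and

$$\ell_{t+1}-\ell_t\ge2\psi_t\big(|Q_t|e^{-\ell_t}/40\big).$$

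Before $T_{j-1}$ we have $|Q|\ge c_j$. Applying Lemma C.2(ii) to $\ell+\log(40/c_j)$ gives the first claim.

Applying it to $\ell+\log(40/|Q|)$ gives $-V(s_j)\le|Q|e^{-\ell}\le40e^{2B-F_t}$ on the whole interval. After the interval, $V(s_j)\ge0$. ∎

Now fix a positive multiple $i$ of $6$. Subscripts $1,2,3$ refer to go, stop and peek at $s_i$.

**Lemma C.5.** Before $T_{i-1}$, we have $g_1\le0\le g_3$. Up to time $T_{i-1}$, the quantities $-\theta_1$ and $\theta_2+\theta_3$ are nondecreasing, and

$$\theta_3\ge0,\qquad\theta_1+\theta_2\le0,\qquad\theta_2-\theta_1\le F_t+2B.\tag{13}$$

For $t\le T_{i-6}$, also $\theta_2-\theta_1\ge F_t-2B-\log(180/c_i)$.

*Proof.* Suppose that $g_1\le0\le g_3$ at all times before some $t\le T_{i-1}$. At those times,

$$g_2+g_3\ge0,\qquad\bar g_2\le|\bar g_1|\le\pi_1\le e^{-(\theta_2-\theta_1)}.$$

Oddness and monotonicity of the rule, together with Lemma C.2(i), give the monotonicity statements and (13) up to time $t$.

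We now prove the signs. Lemma C.3(a) gives $g_1\le0$. If $V(s_{i-5})\ge0$, then peek is a best action, so $g_3\ge0$.

The remaining times form an initial interval containing $[0,T_{i-6})$. On it, we prove $g_2\ge g_3\ge0$ by induction. If this holds before $t$, then at time $t$ we have $\theta_2\ge\theta_3\ge0\ge\theta_1$. Thus

$$\tfrac13\ge\pi_1\ge\tfrac13e^{-(\theta_2-\theta_1)}\ge\tfrac13e^{-F_t-2B}.$$

Since $Q_2=0$, Lemmas C.3(a) and C.4 and the choice of $\rho_i$ give

$$Q_3-V=\pi_1(Q_3-Q_1)+\pi_2Q_3\ge\frac{c_i}6e^{-F_t-2B}-40\rho_ie^{2B-F_t}=0.$$

So $g_3\ge0$. Also $\pi_2\ge\pi_3$ and $Q_2\ge Q_3\ge V$, so $g_2\ge g_3$.

On this interval, it follows that

$$|\bar g_1|\ge\bar g_2\ge\tfrac12|\bar g_1|\ge\frac1{20}\pi_1(1-\pi_1)\frac{c_i}2\ge\frac{c_i}{180}e^{-(\theta_2-\theta_1)}.$$

Lemma C.2(ii), applied to $\theta_2-\theta_1+\log(180/c_i)$, gives the last claim. ∎

**Lemma C.6.** Suppose that $T_i<\infty$. Put $F=F_{T_{i-6}}$ and $E=E_i=4B+\log(10^5/c_i^2)$. If $F\ge200E$, then $F_{T_i}>1.01F$.

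*Proof.* Suppose instead that $F_t\le1.01F$ for all $t\le T_i$. Put

$$u=\theta_3-\theta_2,\qquad\Sigma=\tfrac12(\theta_2+\theta_3)-\theta_1.$$

**Step 1. Peek gains on stop after $T_{i-5}$.**

At time $T_{i-6}$ we have $\theta_2-\theta_1\ge F-E$. By (13),

$$-\theta_1\ge\tfrac12(\theta_2-\theta_1),\qquad\Sigma\ge\tfrac34(\theta_2-\theta_1),\qquad u\ge-\tfrac12(\theta_2-\theta_1).$$

Both $-\theta_1$ and $\Sigma$ are nondecreasing, and $\theta_2-\theta_1\le1.01F+2B$. Throughout $[T_{i-6},T_{i-1}]$ we therefore have

$$-\theta_1\ge\tfrac12(F-E)\ge E,\qquad\Sigma\ge0.74F,\qquad u\ge-0.51F.\tag{14}$$

For $t\ge T_{i-5}$, we have $Q_3\ge\gamma\rho_ic_{i-4}\ge200e^{-E}$. If also $t<T_{i-1}$, then (13) and (14) give $\pi_1\le e^{-E}\pi_3$. Hence

$$Q_2-V=-\pi_1Q_1-\pi_3Q_3\le-100e^{-E}\pi_3.$$

One of stop and peek has probability at least $1/3$, so $\pi_2\pi_3\ge e^{-|u|}/9$. Thus $\bar g_3\ge-\bar g_2\ge e^{-|u|-E}$, and

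$$u_{t+1}-u_t\ge2\psi_t\big(e^{-|u_t|-E}\big)\ge0\qquad(T_{i-5}\le t<T_{i-1}).\tag{15}$$

**Step 2. At time $T_{i-1}$, we have $u\ge0.6F$.**

If not, (14) and (15) show that $|u|\le0.6F$ on $[T_{i-5},T_{i-1}]$. Each step in this interval then increases $u$ by at least $2\psi_t(e^{-0.65F})$.

Take $j\in\{i-4,\dots,i-1\}$, and let $\ell$ be the gap at $s_j$ from Lemma C.4. It is at least $F-E$ at time $T_{j-1}$. By Lemma C.3(c), it is at most $E$ at time $T_j$. By Lemma C.3(b), one step before $T_j$ decreases it by at most $2\psi_t(e^{-\ell_t})$. Summing until it first falls below $0.65F$ gives

$$\sum_{T_{j-1}\le t<T_j}2\psi_t(e^{-0.65F})\ge0.35F-E\ge0.34F.$$

These four disjoint intervals increase $u$ by at least $1.36F$. Since $u$ starts at or above $-0.51F$, this is a contradiction.

**Step 3. Recovery increases the reference gap.**

Now put $\ell=\theta_3-\theta_1=\Sigma+u/2$. It is at least $1.04F$ at time $T_{i-1}$ and at most $E$ at time $T_i$.

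For $T_{i-1}\le t<T_i$, the inequality $Q_3\ge Q_2$ gives $Q_3-V\ge-2\pi_1$. By Lemma C.3(b), both $\bar g_1$ and $-\bar g_3$ are at most $\pi_1\le e^{-\ell}$. As long as $\ell_t\ge1.01F\ge F_t$, we get

$$\ell_t-\ell_{t+1}\le2\psi_t(e^{-\ell_t})\le F_{t+1}-F_t.$$

Summing until $\ell$ first falls below $1.01F$ gives $F_{T_i}\ge1.03F$. This contradicts our supposition. ∎

### C.1 Proof of Theorem 3.6

Let $k=\lfloor n/2\rfloor$, and suppose first that $T_{6k}<\infty$. Before $T_0$, Lemma C.3(b) shows that each gap $x$ in the start chain satisfies the hypothesis of Lemma C.2(i). Lemma B.1 then gives

$$F_{T_0}\ge\log(n/20)-2B.$$

We have $E_{6j}=O(B\log(j+1))$ for $j\ge1$, with an absolute implied constant. If $n\ge e^{CB}$ with $C$ large enough, it follows that $1.01^{j-1}F_{T_0}\ge200E_{6j}$ for all $j\ge1$. Induction with Lemma C.6 gives $F_{T_{6k}}\ge1.01^kF_{T_0}\ge2BX$.

Therefore $F_t<2BX$ implies $t<T_{6k}$. This implication is trivial if $T_{6k}=\infty$. Before $T_{6k}$, the feeders of all $s_j$ with $j>6k$ have value at most $0.01$. Their optimal value is at least $\gamma^{7n}-0.02\ge0.91$. They form at least a fraction $0.4$ of the states, so $J^*-J(\theta_t)\ge0.36$. The final assertion follows from $F_t\le2Bt$. ∎

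### C.2 Proof of Corollary 3.7

Since $G\le1$, (3) gives $F_{t+1}-F_t\le\min\{2B,\,2Be^{-F_t}/\varepsilon\}$. Hence

$$e^{F_{t+1}}-e^{F_t}\le2Be^{2B}/\varepsilon.$$

By enlarging $C$, we may assume $X\ge4$. Reaching $F_t\ge2BX$ then requires

$$t\ge\frac{\varepsilon(e^{2BX}-1)}{2Be^{2B}}\ge\varepsilon e^{2BX-4B}\ge\varepsilon e^X.$$

For plain PG, each state other than the sink is visited at most once, so $\|g_t\|_\infty\le1$. It is therefore a monotone rule with step bound $B$, and the same computation applies with $\varepsilon=1$. ∎

## D Proof of Proposition 3.8

The proof of Lemma C.1 does not use the step bound, so $V_t$ and $Q_t$ are nondecreasing under both schedules. Put $\sigma=\zeta/(2H)$. Fix a time $t_0$, a state $s$, and an action $a^*$ that maximizes $Q_{t_0}(s,\cdot)$.

Call a step $t\ge t_0$ *unfinished* if $V_t(s)<Q_{t_0}(s,a^*)-\sigma$. These steps form an interval starting at $t_0$. In each of them, $a^*$ has advantage greater than $\sigma$, so its logit rises by $\eta_t$. Hence no difference $\theta(s,a)-\theta(s,a^*)$ increases.

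In each unfinished step, some action $a$ has negative advantage and satisfies $\theta(s,a)-\theta(s,a^*)\ge-\Lambda$. Indeed, advantages are at least $-2H$, so otherwise

$$0=\sum_a\pi(a|s)\big(Q(s,a)-V(s)\big)\ge\pi(a^*|s)\big(\sigma-2H(A-1)e^{-\Lambda}\big)>0.$$

Charge the step to such an action. Its difference falls by $2\eta_t$ in that step.

If $\eta_t=\eta$, each difference is at most $2\eta t_0$ at time $t_0$. Each action is thus charged at most $t_0+L$ times, where $L=1+\lfloor\Lambda/(2\eta)\rfloor$. In this case, put $t_0'=t_0+(A-1)(t_0+L)$.

If $\eta_t=3^t\Lambda$, each difference is at most $(3^t-1)\Lambda$ at time $t$. One charge sends it below $-\Lambda$, so each action is charged at most once. In this case, put $t_0'=t_0+A-1$.

In both cases, $V_{t_0'}(s)\ge\max_aQ_{t_0}(s,a)-\sigma$ for every $s$. Therefore

$$\|V^*-V_{t_0'}\|_\infty\le\gamma\|V^*-V_{t_0}\|_\infty+\sigma.$$

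After $k$ such rounds from time $0$, the error is at most $\gamma^kW+H\sigma\le\zeta$, and it never increases afterwards. With a constant learning rate, $t_0'+L=A(t_0+L)$, so these rounds take $(A^k-1)L$ steps. With the increasing schedule they take $(A-1)k$ steps. ∎
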